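# Lazy adversarial training, stable initialization, and embeddings into $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, for every norm on $\mathbb R^d$ and up to logarithmic factors, the largest perturbation radius that adversarial training can handle at polynomial cost in the kernel ("lazy") regime. If oppositely labeled points are $\delta$ apart, this radius is $\delta/D$, where $D$ is the least distortion of an embedding of the norm into $L_1$. Below $\delta/(4D)$, a shallow ReLU network reaches arbitrarily small robust loss with polynomial width and polynomially many steps, starting from a heavy-tailed initialization that depends only on the norm. Above a constant times $\Lambda\ln^{5/2}(d)\,\delta/D$, every kernel has margin $O(d^{-(\log_2\Lambda)/2})$ on some dataset of $O(d)$ points with inverse-polynomial separation. This includes the tangent kernel of every architecture and initialization. The choice of initialization is essential: against $\ell_1$ perturbations of radius $\delta/4$, Cauchy weights succeed in polynomially many steps, whereas Gaussian weights can give a tangent kernel with margin $\exp(-\Omega(d^{1/5}))$.

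## 1 Main result and overview

Take a shallow network
$$
f(x;W):=\frac1{\sqrt m}\sum_{j=1}^m s_j\,\sigma(\langle \tilde w_j,\tilde x\rangle),\qquad \tilde x=(x,1),\quad \tilde w_j=(w_j,b_j),\tag{1}
$$
with ReLU activation $\sigma$ and fixed signs $s_j$. *Adversarial training* (Madry et al., 2018) alternates two moves. An attack shifts each training point by at most $\rho$ in some norm, and the learner then takes a gradient step on the shifted points. If the classes are $\delta$ apart, a robust classifier exists for every $\rho<\delta/2$. The question is whether training finds one efficiently.

Gao et al. (2019) studied this question in the *lazy* regime, where a network stays close to its linearization at initialization (Jacot et al., 2018; Chizat et al., 2019). They allowed arbitrary perturbation sets, but their bounds are exponential in the dimension, and they left polynomial bounds open. Zhang et al. (2020) obtained polynomial bounds for Euclidean perturbations of well-separated data. Other norms, such as $\ell_1$, $\ell_\infty$, matrix norms and earthmover norms, can be compared with a Euclidean norm, but this shrinks the radius by as much as $\sqrt d$.

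**Contributions.** This work decides, norm by norm, how much of that loss is necessary. The answer is governed by the norm's $L_1$ distortion $D$.

- **Training from a stable initialization (cf. Theorem 2.1).** An embedding into $L_1$ defines a multivariate Cauchy distribution. With initial weights drawn from it, adversarial training succeeds at radius $\delta/(4D)$, against every attack, at cost polynomial in $n$, $d$ and $1/\delta$.

- **A matching lower bound for all kernels (cf. Theorem 3.1).** No features chosen before seeing the data can improve this radius by more than $O(\ln^{5/2}d)$ while keeping an inverse-polynomial margin. The norm need not have any symmetry or product structure.

- **Concrete norms (cf. Section 4).** The attainable ratio $\rho/\delta$ is any constant below $1/2$ for $\ell_p$ with $p\le2$. Up to logarithms, it is $d^{1/p-1/2}$ for $p>2$, and $d^{-1/4}$ for the nuclear and spectral norms. For $p<2$, Gaussian initialization falls short by a power of $d$.

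The rest of this section states the main theorem and reviews earlier work. Sections 2 and 3 give the two halves of the proof, Section 4 treats examples, and Section 5 lists open problems. The body explains each step, and complete proofs are in the appendices.

### 1.1 Notation, intuition, and main result

Let $d\ge2$. Euclidean, Frobenius and Hilbert norms are written $|\cdot|$, and $C$ denotes absolute constants. The attack uses a norm $\|\cdot\|$ with unit ball $\mathbb B$ and dual norm $\|\cdot\|_*$. Inputs are scaled so that $|x|\le\|x\|$.

A *$(\delta,\rho)$-dataset*, with $0<\delta\le2$, consists of $n\ge2$ pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ satisfying
$$
\mathbb B_i:=x_i+\rho\mathbb B\subseteq\mathbb B,\qquad \|x_i-x_j\|\ge\delta\ \text{ whenever }y_i\ne y_j .
$$

The network (1) is initialized in pairs, as in Gao et al. (2019). The first $m/2$ rows of $W_0$ are i.i.d. and have $s_j=1$. The remaining rows copy them and have $s_j=-1$, so $f(\cdot;W_0)=0$. At step $t$, an *attack* picks any points $x_{i,t}\in\mathbb B_i$. With logistic loss $\ell(z):=\ln(1+e^{-z})$ and the convention $\sigma'(z):=\mathbf 1[z\ge0]$, the update is
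$$
\mathcal R_t(W):=\frac1n\sum_i\ell\big(y_if(x_{i,t};W)\big),\qquad W_{t+1}:=W_t-\tfrac12\nabla\mathcal R_t(W_t).
$$
If the attack maximizes the loss and $\mathcal R_t(W_t)<\ln(2)/n$, then every point of every ball $\mathbb B_i$ is classified correctly. The attack's own running time is not counted.

A *feature map* is a measurable map $\phi$ from $\mathbb B$ to the unit ball of a separable Hilbert space. Its *robust margin* on a dataset is
$$
\Gamma(\phi):=\sup_{|\theta|\le1}\ \min_i\ \inf_{x\in\mathbb B_i}y_i\langle\theta,\phi(x)\rangle\ \ge0 .
$$
This quantity limits lazy training of any architecture. Suppose a model is within $1/4$ of a linearization $G\langle W-W_0,\phi(x)\rangle$ and has margin $1$ on all the balls. Then $G|W-W_0|\ge 3/(4\Gamma(\phi))$. With polynomially bounded gradients and step sizes, a superpolynomially small margin therefore forces superpolynomially many steps.

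Finally, each finite measure $\mu$ on the Euclidean unit sphere defines a seminorm $N_\mu(x):=\int|\langle\xi,x\rangle|\,d\mu(\xi)$. The *$L_1$ distortion* $D$ is the least number for which some $\mu$ satisfies
$$
\|x\|/D\le N_\mu(x)\le\|x\|\qquad\text{for all }x.\tag{2}
$$
The minimum is attained by weak compactness, and $1\le D\le\sqrt d$ by John's theorem.

To see why $D$ appears, consider a single feature $\cos\langle\xi,x\rangle$. It is useful when $\langle\xi,\cdot\rangle$ is small on perturbations and large on differences between the classes. An initialization must supply such frequencies before those differences are known, and (2) describes a distribution of frequencies that does so. When no such distribution exists, duality produces a noise law that damps every frequency able to detect a random difference. A parity of $k$ independent differences then raises this damping to the $k$th power, using only $2^k$ points.

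**Theorem 1.1 (Simplification of Theorems 2.1 and 3.1).** *Let a norm on $\mathbb R^d$ have $L_1$ distortion $D$.*

1. *There is an initialization law, depending only on the norm, with the following property. Take any $(\delta,\rho)$-dataset with $\rho\le\delta/(4D)$, any $\epsilon,\eta\in(0,1)$, and any even width*
$$
m\ge\mathrm{poly}\big(n,d,1/\delta,\ln(1/\epsilon),\ln(1/\eta)\big).
$$
*With probability at least $1-\eta$, against every attack, training reaches $\mathcal R_t(W_t)\le\epsilon$ within $\mathrm{poly}(n,d,1/\delta)\ln^2(4/\epsilon)/\epsilon$ steps, and the network stays within $1/4$ of its linearization until then. Moreover, one feature map, depending only on the norm, $n$ and $\delta$, has $\Gamma\ge(2n)^{-3/2}$ on all such datasets.*

2. *There are $n\le2d$ and $\delta\ge1/(Cd^2)$ such that, whenever $\Lambda\ge1$ and*
$$
C\Lambda\ln^{5/2}(d)\,\frac{\delta}{D}\le\rho<\frac\delta2,
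$$
*every feature map has $\Gamma\le2d^{-(\log_2\Lambda)/2}$ on some $(\delta,\rho)$-dataset of size $n$.*

Thus, for any sequence of norms, the ratio $\rho/\delta=1/(4D)$ admits margin $1/\mathrm{poly}(n,d,1/\delta)$, and every ratio admitting such a margin is $O(\ln^{5/2}(d)/D)$. Up to that logarithmic factor, one properly initialized ReLU layer tolerates as large a radius as any kernel. Some logarithmic gap is unavoidable in a statement covering all norms (cf. Proposition 4.3).

### 1.2 Related work

**Adversarial training near initialization.** The closest works are Gao et al. (2019) and Zhang et al. (2020). The latter treats Euclidean perturbations on a sphere with regression losses, and needs width $\mathrm{poly}(d,(n/\epsilon)^{1/g})$, where $g=\delta(\delta-2\rho)$. Li and Telgarsky (2023) handle general perturbation sets and test error, with bounds in terms of the norm of a reference predictor. The present paper determines when a robust reference predictor of polynomial norm is guaranteed to exist. Wang et al. (2022) study gradient attacks on networks near Gaussian initialization.

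**Random features and robust memorization.** Section 2 uses techniques of Ji, Telgarsky and Xian (2020), who build on Barron (1993). They rescale a bump so that its Fourier transform matches the initialization, turn cosines into thresholds by the fundamental theorem of calculus, and sample the resulting transport mapping. They do this for Gaussian weights, and here it is done for stable laws. The descent argument follows Ji and Telgarsky (2020).

The link between stable laws and $L_p$ is classical (Bretagnolle et al., 1966). Stable laws also appear in sketching (Indyk, 2006), random Fourier features (Rahimi and Recht, 2007) and network priors (Neal, 1996). Dirksen et al. (2022) separate unions of Euclidean balls using two random layers. Egosi et al. (2025) study robust memorization for general $\ell_p$ norms, using deep networks built from the data.

**Embeddings and lower bounds.** Andoni, Krauthgamer and Razenshteyn (2018) proved that a norm with an $s$-bit sketch of approximation factor $A$ has $L_1$ distortion $O(sA\ln d)$. Theorem 3.1 is in the same spirit, and its averaging over translations goes back to Aharoni et al. (1985). Their bound is informative only for $s<\sqrt d$, so it does not exclude margins of size $d^{-C}$. The new ingredient here is an amplification that takes place inside an arbitrary given norm.

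Parities are a standard source of kernel lower bounds (Daniely and Malach, 2020; Kamath et al., 2020). For the specific defense of randomized smoothing, barriers at $p>2$ are known (Blum et al., 2020; Yang et al., 2020), and Yang et al. also use embedding theory.

## 2 Adversarial training from a stable initialization

This section proves the upper bound, in a form that also covers the natural initializations for $\ell_p$.

For a seminorm $N$ and $q\in[1,2]$, call the law of $\tilde w=(w,b)$ an *$(N,q)$-stable initialization* if
$$
\mathbb E\exp(\mathrm i\langle w,x\rangle)=\exp(-N(x)^q)\qquad\text{for all }x,
$$
and $b$ is an independent standard Cauchy variable.

Such a law exists for $q=1$ and every $N_\mu$. For $\mu$ with atoms $\xi_l$ of masses $a_l$, take $w=\sum_la_lZ_l\xi_l$ with independent standard Cauchy variables $Z_l$. General $\mu$ follows by Lévy's continuity theorem. For $N=\|\cdot\|_p$ and $q=p\le2$, take i.i.d. symmetric $p$-stable coordinates.

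**Theorem 2.1.** *Use an $(N,q)$-stable initialization with $N\le\|\cdot\|$. Suppose the dataset satisfies $N(x_i-x_j)\ge\Delta$ for opposite labels and $\rho\le(1-\gamma)\Delta/2$, where $\Delta\in(0,2]$ and $\gamma\in(0,1]$. Given $\epsilon,\eta\in(0,1)$, set*
$$
B:=\frac{2^{10}(2n)^{2+3/(2\gamma)}}{\gamma\Delta},\qquad R:=4B\big(1+\ln(4/\epsilon)\big),
$$
*and let $m\ge CR^4(R^4+d+\ln(1/\eta))$ be even. With probability at least $1-\eta$, for every attack there is $T\le R^2/\epsilon$ with $\mathcal R_T(W_T)\le\epsilon$. Moreover, for all $t\le T$ and $x\in\mathbb B$,*
$$
|W_t-W_0|\le R,\qquad \big|f(x;W_t)-\langle\nabla f(x;W_0),W_t-W_0\rangle\big|\le\tfrac14 .
$$

The three lemmas below share the hypotheses of the theorem. The first places a bump on each training point.

**Lemma 2.2.** *There is $\kappa\le2\ln(2n)/(\gamma\Delta)$, depending only on $n,q,\gamma,\Delta$, such that*
$$
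F(x):=\sum_jy_j\exp\big(-(\kappa N(x-x_j))^q\big)
$$
*satisfies $y_iF(x)\ge\omega:=\frac12(2n)^{-(1-\gamma)/(2\gamma)}$ for all $i$ and $x\in\mathbb B_i$.*

By stability, each bump equals $\mathbb E\cos(\kappa\langle w,x-x_j\rangle)$. The expectation is over the initialization itself, whatever the value of $\kappa$. No ratio of $d$-dimensional densities is needed, which is why no exponential dependence on $d$ arises. Writing each cosine as an integral of thresholds then only requires reweighting the scalar bias.

**Lemma 2.3.** *There is a measurable $g:\mathbb R^{d+1}\to[-B,B]$ such that*
$$
y_i\,\mathbb E\big[g(\tilde w)\sigma'(\langle\tilde w,\tilde x\rangle)\big]\ge1\qquad\text{for all }i\text{ and }x\in\mathbb B_i.
$$

Evaluating $g$ at the initial weights gives a direction $U$ in parameter space, with rows $(0,\dots,0,s_jg(\tilde w_j)/\sqrt m)$ and $|U|\le B$. This direction remains useful at every input and throughout a ball around $W_0$.

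**Lemma 2.4.** *With probability at least $1-\eta$, the following hold for all $W$ with $|W-W_0|\le R$. For $x\in\mathbb B$,*
$$
|\langle\nabla f(x;W),W_0\rangle|\le\tfrac14,\qquad |f(x;W)-\langle\nabla f(x;W_0),W-W_0\rangle|\le\tfrac14 .
$$
*For $x\in\mathbb B_i$, in addition, $y_i\langle\nabla f(x;W),U\rangle\ge\frac12$.*

Theorem 2.1 follows because every step with loss above $\epsilon$ decreases the squared distance to $W_0+\frac R{2B}U$ by at least $\epsilon/4$.

## 3 A lower bound for all kernels

Section 2 turned an embedding into a robust classifier. This section turns the absence of a better embedding into a hard dataset.

**Theorem 3.1.** *Let $k\ge1$ be an integer and $L:=\lceil2\log_2d\rceil$. Suppose*
$$
\delta\le\frac1{3k^{3/2}(d+1)},\qquad 0<\rho<\frac\delta2,\qquad \Lambda:=\frac{\rho D}{21Lk^{3/2}\delta}\ge1 .
$$
*There is a distribution over $(\delta,\rho)$-datasets of size $2^k$ under which every feature map satisfies $\mathbb E\,\Gamma(\phi)^2\le4\Lambda^{-k}$.*

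The distribution does not depend on $\phi$. The bound therefore also holds for random feature maps drawn independently of the data, such as normalized finite-width tangent features.

The proof begins with the dual form of (2). It supplies a *signal* direction $v$ and a *noise* direction $u$ of equal length, such that every linear functional responds much more strongly to the noise.

**Lemma 3.2.** *There are random vectors $u,v$ with $\|u\|=\|v\|=1$ such that, with $a(\xi):=\mathbb E|\langle\xi,u\rangle|$, every $\xi$ satisfies*
$$
\mathbb E|\langle\xi,v\rangle|\le\frac{\min\{2a(\xi),\|\xi\|_*\}}D,\qquad \|\xi\|_*\le2d\,a(\xi).
$$

Cauchy noise built from $u$ would damp the frequency $\xi$ by $e^{-a(\xi)}$, but it is unbounded and hence not a legal perturbation. A sum over $L$ dyadic scales imitates it within a bounded ball.

**Lemma 3.3.** *There is a random vector $\zeta$ with $\|\zeta\|\le L$ and*
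$$
|\mathbb Ee^{\mathrm i\langle\xi,\zeta\rangle}|^2\le\exp\Big(\frac{1-\min\{a(\xi),d/2\}}7\Big)\qquad\text{for all }\xi.
$$

The training points will be the vertices of a parallelepiped spanned by $k$ independent copies of $v$, labeled by parity. These vertices must be far apart, although nothing is known about the shape of the norm. Large distortion itself guarantees this: if $v$ concentrated near a small subspace, a few functionals would detect it, contradicting Lemma 3.2.

**Lemma 3.4.** *If $D\ge8k$, then every subspace $E$ of dimension at most $k$ satisfies*
$$
\Pr\big[\mathrm{dist}(v,E)\ge1/(4\sqrt k)\big]\ge\tfrac12,
$$
*where distance is measured in $\|\cdot\|$.*

Lastly, a random translation of the dataset reduces an arbitrary feature map to a single frequency. Write $\hat\nu(\xi):=\int e^{\mathrm i\langle\xi,x\rangle}d\nu(x)$.

**Lemma 3.5.** *Let $K\subset\mathbb R^d$ be a symmetric convex body, and let $\phi$ be a measurable map from $K$ to the unit ball of a separable Hilbert space. Let $\nu$ be a random signed measure on $\frac1{d+1}K$ of total variation at most $1$, and let $z$ be independent and uniform on $\frac d{d+1}K$. Then*
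$$
\mathbb E\Big|\int\phi(z+x)\,d\nu(x)\Big|^2\le e\cdot\sup_\xi\mathbb E|\hat\nu(\xi)|^2 .
$$

For the noisy parity, $\hat\nu(\xi)$ is a product of $k$ sines and the characteristic function of the noise. The sines are small when $a(\xi)$ is small, and the noise factor is small when $a(\xi)$ is large. Balancing the two gives Theorem 3.1.

*Proof of Theorem 1.1.* For the first part, apply Theorem 2.1 with $N_\mu$ from (2), $q=1$, $\gamma=1/2$ and $\Delta=\delta/D\ge\delta/\sqrt d$. For the margin, let $\phi(x)$ be the function $w\mapsto(\cos\kappa\langle w,x\rangle,\sin\kappa\langle w,x\rangle)$, viewed in $L_2$ of the law of $w$. Then $F=\langle\theta,\phi(\cdot)\rangle$ for $\theta=\sum_jy_j\phi(x_j)$, and $|\theta|\le n$. Lemma 2.2 gives $\Gamma\ge\omega/n=(2n)^{-3/2}$.

For the second part, apply Theorem 3.1 with $k=\lceil\log_2d\rceil$ and the largest permitted $\delta$. Then use $\Lambda^{-k/2}\le d^{-(\log_2\Lambda)/2}$. ∎

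## 4 Concrete norms, and the limits of Gaussian initialization

Applying Theorem 1.1 requires only an estimate of $D$. The following values are classical, and Appendix D includes a short verification.

**Lemma 4.1.** *For $\ell_p$, $D=1$ if $1\le p\le2$, and $D=\Theta(d^{1/2-1/p})$ if $2<p\le\infty$. For the nuclear and spectral norms on $r\times r$ matrices, $D=\Theta(\sqrt r)$.*

The earthmover norm on a planar grid has $D=O(\ln d)$ (Charikar, 2002). The resulting thresholds are as follows, where $\tilde\Theta$ hides powers of $\ln d$.

| Norm | Ratio $\rho/\delta$ attainable at polynomial cost |
|---|---|
| $\ell_p$, $1\le p\le2$ | every constant below $1/2$ |
| $\ell_p$, $2<p\le\infty$ | $\tilde\Theta(d^{1/p-1/2})$ |
| nuclear or spectral, $d=r^2$ | $\tilde\Theta(d^{-1/4})$ |
| planar earthmover | $\Omega(1/\ln d)$ |

The second and third rows are attained by Gaussian weights, through $N\propto|\cdot|$ and $q=2$. For these norms, comparison with the Euclidean norm is essentially optimal among all kernels.

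The first row is different. For $p<2$, Theorem 2.1 with Gaussian weights gives only a ratio of order $d^{1/2-1/p}$. This limit is real for every rotation-invariant kernel, including the tangent kernel of a fully connected network of any depth with i.i.d. Gaussian input weights.

**Theorem 4.2.** *Use the $\ell_p$ norm with $1\le p<2$. Let $k\le d/8$ be a positive integer, let $\delta\le d^{-3}$, and suppose*
$$
16k^{5/2}d^{1/2-1/p}\delta\le\rho<\delta/2 .
$$
*Let $\phi$ be a possibly random feature map whose kernel $\mathbb E\langle\phi(x),\phi(x')\rangle$ is rotation invariant on the Euclidean ball of radius $d^{-1/2}$. Then some $(\delta,\rho)$-dataset of $k+1$ collinear points has $\mathbb E\,\Gamma(\phi)^2\le e\,4^{-k}$.*

For $\ell_1$ and $\rho=\delta/4$, one may take $k$ of order $d^{1/5}$. Gaussian weights then give margin $\exp(-\Omega(d^{1/5}))$, while i.i.d. Cauchy weights train in polynomially many steps on the same data.

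Theorem 1.1 has two qualifications: the two radii differ by a logarithmic factor, and the hard datasets have small $\delta$ relative to the domain. Neither can be dropped entirely.

**Proposition 4.3.**

1. *There is a norm with $D=\Omega(\sqrt{\ln d})$ for which, given $n$ and $\delta$, one feature map has $\Gamma\ge(2n)^{-3/2}(2d)^{-1/2}$ on all $(\delta,\delta/4)$-datasets of size $n$.*
2. *For the unscaled $\ell_p$ norm with $2<p<\infty$, given $n$ and $\delta$, one feature map has $\Gamma\ge(2n)^{-3/2}$ on all $(\delta,\rho)$-datasets of size $n$ with $\rho\le(\delta/2)^{p/2}/p$.*

## 5 Open problems

The main remaining question is how far feature learning moves the threshold. The hard datasets of Theorem 3.1 are not hard for the architecture (1). If $\rho\le\delta/(4k)$, an initialization that depends on the data trains on them at polynomial cost (cf. Remark C.1). Can gradient descent discover such features by itself, for every norm?

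Theorem 3.1 bounds the margin, and hence the distance traveled. It does not bound the number of features when weights may be arbitrarily large. Is $\delta/D$ the threshold for that quantity too?

Finally, the worst-case gap between the two radii lies between $\sqrt{\ln d}$ and $\ln^{5/2}d$. Its exact order is open, as is a characterization of the attainable radius at each fixed value of $\delta$.

## A Technical lemmas

The proofs use the following standard facts.

**Lemma A.1.**

1. *(Auerbach.) There is a basis $e_1,\dots,e_d$ with $\|e_l\|=1$ in which every coordinate of every $x$ is at most $\|x\|$ in absolute value.*
2. *(John; see Ball, 1997.) On a normed space $E$ of dimension $k\ge1$, there are finitely many norm-one functionals $\xi_l$ and weights $c_l>0$ with $\sum_lc_l=k$ and $\|x\|^2\le\sum_lc_l\langle\xi_l,x\rangle^2$ for all $x\in E$.*
3. *(VC bound with McDiarmid's inequality; see Vershynin, 2018, Section 8.3.) Given $M$ i.i.d. points in $\mathbb R^{d+2}$, with probability at least $1-\eta$, every intersection of two open or closed halfspaces has empirical frequency within $C\sqrt{(d+\ln(1/\eta))/M}$ of its probability.*
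4. *(See Durrett, 2019, Section 3.3.) For a real random variable $Z$ and $h>0$,*
$$
\Pr[|Z|>2/h]\le\frac1h\int_{-h}^h(1-\mathbb Ee^{\mathrm itZ})\,dt.
$$
5. *(Khintchine; Szarek, 1976.) For a uniform sign vector $\beta$, $|\xi|/\sqrt2\le\mathbb E|\langle\xi,\beta\rangle|\le|\xi|$.*

Let $\mathrm{sinc}(t):=\sin(t)/t$ denote the characteristic function of the uniform law on $[-1,1]$.

**Lemma A.2.** $|\mathrm{sinc}(t)|\le1-\min\{t^2,1\}/7$.

*Proof.* For $|t|\le1$, $0<\mathrm{sinc}(t)\le1-t^2/6+t^4/120\le1-t^2/7$. On $[1,\pi]$ the function decreases from $\sin 1<6/7$ to $0$. Beyond $\pi$ its absolute value is at most $1/\pi$. ∎

## B Deferred proofs from Section 2

*Proof of Lemma 2.2.* Put $\gamma_\pm:=(1\pm\gamma)/2$, and define $\kappa$ by $(\kappa\Delta)^q(\gamma_+^q-\gamma_-^q)=\ln(2n)$. Since $\gamma_+^q-\gamma_-^q\ge\gamma_+^{q-1}\gamma\ge\gamma/2$, it follows that $(\kappa\Delta)^q\le2\ln(2n)/\gamma$. The right side exceeds $1$, so it also bounds $\kappa\Delta$.

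Let $x\in\mathbb B_i$. Then $N(x-x_i)\le\gamma_-\Delta$, and $N(x-x_j)\ge\gamma_+\Delta$ whenever $y_j\ne y_i$. Dropping the other terms with label $y_i$, which are positive,
$$
y_iF(x)\ge e^{-(\kappa\Delta\gamma_-)^q}-ne^{-(\kappa\Delta\gamma_+)^q}=\tfrac12e^{-(\kappa\Delta\gamma_-)^q}.
$$
With $c:=\gamma_-/\gamma_+<1$, the exponent satisfies
$$
(\kappa\Delta\gamma_-)^q=\ln(2n)\frac{c^q}{1-c^q}\le\ln(2n)\frac c{1-c}=\ln(2n)\frac{1-\gamma}{2\gamma}.\qquad∎
$$

*Proof of Lemma 2.3.* Define $h_w(t):=\sum_jy_j\cos(\kappa(t-\langle w,x_j\rangle))$. Then $F(x)=\mathbb E\,h_w(\langle w,x\rangle)$, $|h_w|\le n$ and $|h_w'|\le n\kappa$. Set
$$
r:=8n/\omega=8(2n)^{(1+\gamma)/(2\gamma)}\ge32,
$$
and let $[t]$ denote $t$ clipped to $[-r,r]$.

For $x\in\mathbb B$ and $|t|\le1$, stability gives $1-\mathbb Ee^{\mathrm it\langle w,x\rangle}\le|t|^q\le|t|$. Lemma A.1(4) then gives $\Pr[|\langle w,x\rangle|>r]\le2/r$. Hence
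$$
\big|F(x)-\mathbb E\,h_w([\langle w,x\rangle])\big|\le4n/r=\omega/2.\tag{3}
$$
By the fundamental theorem of calculus,
$$
h_w([t])=h_w(-r)+\int_{-r}^rh_w'(-b)\,\sigma'(t+b)\,db .
$$
The bias has density $1/(\pi(1+b^2))$. Also $\mathbb E\sigma'(\langle\tilde w,\tilde x\rangle)=1/2$, because $\langle\tilde w,\tilde x\rangle$ is symmetric and has a density. Let $\bar h:=\mathbb E\,h_w(-r)$, and define
$$
g(w,b):=\frac2\omega\Big(2\bar h+\pi(1+b^2)\,h_w'(-b)\,\mathbf 1[|b|\le r]\Big).
$$
Then $\mathbb E[g(\tilde w)\sigma'(\langle\tilde w,\tilde x\rangle)]=\frac2\omega\mathbb E\,h_w([\langle w,x\rangle])$. Lemma 2.2 and (3) give the claimed margin.

To bound $g$, let $\kappa_0:=2\ln(2n)/(\gamma\Delta)\ge\max\{1,\kappa\}$. Using $\ln(2n)\le\sqrt{2n}$ in the last step,
$$
|g|\le\frac r4\big(2+\pi(1+r^2)\kappa_0\big)\le\kappa_0r^3\le B.\qquad∎
$$

*Proof of Lemma 2.4.* Let $\tilde w_j$ denote the rows of $W_0$. Apply Lemma A.1(3) to the $m/2$ independent vectors $(\tilde w_j,g(\tilde w_j))$, and call the resulting deviation bound $\epsilon_0$. The copied rows do not change empirical frequencies. Set $\tau:=(R^2/m)^{1/3}$ and $\epsilon_1:=2\tau+\epsilon_0$. For a large enough constant in the width bound, $\epsilon_1\le1/(32R^2)$.

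Fix $x\in\mathbb B$, so that $|\tilde x|\le\sqrt2$, and write the rows of $W$ as $\tilde w_j+z_j$. Let $J$ be the set of nodes whose activation at $x$ differs between $W$ and $W_0$. For $j\in J$,
$$
\max\big\{|\langle\tilde w_j,\tilde x\rangle|,\ |\langle\tilde w_j+z_j,\tilde x\rangle|\big\}\le\sqrt2|z_j|.\tag{4}
$$
At most $R^2/\tau^2=\tau m$ nodes have $|z_j|>\tau$. Every other node of $J$ lies in the slab $|\langle\tilde w,\tilde x\rangle|\le\sqrt2\tau$. The bias density is at most $1/\pi$, so this slab has probability at most $2\sqrt2\tau/\pi\le\tau$. Thus $|J|\le\epsilon_1m$.

Homogeneity gives $f(x;W)=\langle\nabla f(x;W),W\rangle$, and in particular $\langle\nabla f(x;W_0),W_0\rangle=0$. The first two quantities in the lemma therefore equal $|\langle\nabla f(x;W)-\nabla f(x;W_0),V\rangle|$ for $V=W_0$ and $V=W$, respectively. By (4) and Cauchy–Schwarz, each is at most
$$
\sqrt{2/m}\sum_{j\in J}|z_j|\le\sqrt{2\epsilon_1}\,R\le\tfrac14 .
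$$

For the last claim, write $g=\int_0^B(\mathbf 1[g>t]-\mathbf 1[g<-t])\,dt$. The uniform deviation bound shows that
$$
\langle\nabla f(x;W_0),U\rangle=\frac1m\sum_jg(\tilde w_j)\sigma'(\langle\tilde w_j,\tilde x\rangle)
$$
is within $2B\epsilon_0$ of its expectation. Replacing $\nabla f(x;W_0)$ by $\nabla f(x;W)$ changes it by at most $B\epsilon_1$. Since $R\ge3B\ge3$, Lemma 2.3 gives $y_i\langle\nabla f(x;W),U\rangle\ge1-3B\epsilon_1\ge1/2$ on $\mathbb B_i$. ∎

*Proof of Theorem 2.1.* Work on the event of Lemma 2.4. Put $\overline W:=W_0+\frac R{2B}U$, so that $|\overline W-W_0|\le R/2$. Suppose $|W_t-\overline W|\le R/2$. Then $|W_t-W_0|\le R$, and for every $i$,
$$
y_i\langle\nabla f(x_{i,t};W_t),\overline W\rangle\ge\frac R{4B}-\frac14\ge\ln(4/\epsilon).
$$
Consider the convex function $W\mapsto\frac1n\sum_i\ell(y_i\langle\nabla f(x_{i,t};W_t),W\rangle)$. It has the same value and gradient as $\mathcal R_t$ at $W_t$, and it is at most $\epsilon/4$ at $\overline W$. Moreover, $|\ell'|\le\min\{1,\ell\}$ and $|\nabla f|\le\sqrt2$ imply $|\nabla\mathcal R_t(W_t)|^2\le2\mathcal R_t(W_t)$. Therefore
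$$
\begin{aligned}
|W_{t+1}-\overline W|^2&=|W_t-\overline W|^2-\langle\nabla\mathcal R_t(W_t),W_t-\overline W\rangle+\tfrac14|\nabla\mathcal R_t(W_t)|^2\\
&\le|W_t-\overline W|^2-\tfrac12\mathcal R_t(W_t)+\tfrac\epsilon4 .
\end{aligned}
$$
Let $T$ be the first time with $\mathcal R_T(W_T)\le\epsilon$. By induction, $|W_t-\overline W|^2\le(R^2-t\epsilon)/4$ for all $t\le T$. Hence $T\le R^2/\epsilon$, and Lemma 2.4 applies at all these times. ∎

## C Deferred proofs from Section 3

*Proof of Lemma 3.2.* Let $S:=\{x:\|x\|=1\}$. In the space of pairs of continuous functions on $S$, consider
$$
\mathcal K:=\{(N_\mu,N_\mu):\mu\text{ a finite measure}\},\qquad \mathcal O:=\{(g,h):\max g<D\min h\}.
$$
Both sets are convex, and $\mathcal O$ is open. They are disjoint, since a common element, after rescaling, would satisfy (2) with a smaller $D$. The origin lies in $\mathcal K$ and in the closure of $\mathcal O$.

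By the Hahn–Banach and Riesz theorems, there are signed measures $P,Q$ on $S$, not both zero, such that $\int g\,dP-\int h\,dQ$ is negative on $\mathcal O$ and nonnegative on $\mathcal K$. Decreasing $g$ or increasing $h$ preserves $\mathcal O$, so $P$ and $Q$ are nonnegative. The constant pairs $\pm(D,1)$ lie in the closure of $\mathcal O$, so $Q(S)=D\,P(S)$.

Normalize $P(S)=1$, and draw $u_0\sim P$ and $v\sim Q/D$. Taking $\mu$ to be a point mass gives
$$
D\,\mathbb E|\langle\xi,v\rangle|\le\mathbb E|\langle\xi,u_0\rangle|\le\|\xi\|_* .
$$
Let $u$ equal $u_0$ with probability $1/2$, and otherwise a uniformly random element of an Auerbach basis. Then $\mathbb E|\langle\xi,u_0\rangle|\le2a(\xi)$, and $\|\xi\|_*\le\sum_l|\langle\xi,e_l\rangle|\le2d\,a(\xi)$. ∎

*Proof of Lemma 3.3.* Take copies $u_{lj}$ of $u$ and scalars $\tau_{lj}$ uniform on $[-1,1]$, all independent, and set
$$
\zeta:=\sum_{l=0}^{L-1}2^{-l}\sum_{j=1}^{2^l}\tau_{lj}u_{lj}.
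$$
Each level has norm at most $1$, so $\|\zeta\|\le L$. Fix $\xi\ne0$ and let $Z:=|\langle\xi,u\rangle|$. By Lemma A.2,
$$
|\mathbb Ee^{\mathrm i\langle\xi,\zeta\rangle}|=\prod_l\big|\mathbb E\,\mathrm{sinc}(2^{-l}Z)\big|^{2^l}\le\exp\Big(-\frac17\mathbb E\sum_l\min\{2^{-l}Z^2,2^l\}\Big).
$$
If $Z\ge1$, the largest $l\le L-1$ with $2^l\le Z$ contributes $2^l\ge\frac12\min\{Z,2^L\}$. So in all cases the sum is at least $\frac12(\min\{Z,2^L\}-1)$.

Lemma 3.2 gives $Z\le2d\,a(\xi)$, and $2^L\ge d^2$. Hence
$$
\min\{Z,2^L\}\ge Z\min\Big\{1,\frac{d}{2a(\xi)}\Big\}.
$$
The right side has expectation $\min\{a(\xi),d/2\}$. Squaring the bound on the characteristic function finishes the proof. ∎

*Proof of Lemma 3.4.* The case $E=\{0\}$ is immediate. Otherwise, take the functionals of Lemma A.1(2) and extend them to $\mathbb R^d$ with norm one. The seminorm $H(x):=(\sum_lc_l\langle\xi_l,x\rangle^2)^{1/2}$ satisfies $H\le\sqrt k\|\cdot\|$ everywhere and $H\ge\|\cdot\|$ on $E$.

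If $\|v-x\|<1/(4\sqrt k)$ for some $x\in E$, then
$$
H(v)\ge\|x\|-\sqrt k\,\|v-x\|\ge\tfrac34-\tfrac14=\tfrac12 .
$$
On the other hand, $|\langle\xi_l,v\rangle|\le1$, so Lemma 3.2 gives $\mathbb EH(v)^2\le\sum_lc_l\,\mathbb E|\langle\xi_l,v\rangle|\le k/D$. By Markov's inequality, $\Pr[H(v)\ge1/2]\le4k/D\le1/2$. ∎

*Proof of Lemma 3.5.* Extend $\phi$ by zero outside $K$. Plancherel's theorem, applied to each coordinate of $\phi$, gives
$$
\int_{\mathbb R^d}\Big|\int\phi(z+x)\,d\nu(x)\Big|^2dz=(2\pi)^{-d}\int|\hat\phi(\xi)|^2|\hat\nu(\xi)|^2\,d\xi .
$$
Also $(2\pi)^{-d}\int|\hat\phi|^2=\int|\phi|^2\le\mathrm{vol}(K)$. The expectation of the left side is therefore at most $\mathrm{vol}(K)\sup_\xi\mathbb E|\hat\nu(\xi)|^2$. Restrict $z$ to $\frac d{d+1}K$, divide by the volume of that set, and use $(1+1/d)^d\le e$. ∎

*Proof of Theorem 3.1.* The assumptions imply $D\ge42Lk^{3/2}\ge8k$. Put $\alpha:=2\sqrt k\,\delta$ and $\lambda:=\rho/L$.

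*The dataset.* Draw independent copies $v_1,\dots,v_k$ of $v$. Let $\mathcal G$ be the event that each $v_l$ is at distance at least $1/(4\sqrt k)$ from the span of its predecessors. Applying Lemma 3.4 successively gives $\Pr[\mathcal G]\ge2^{-k}$. Condition on $\mathcal G$, draw an independent $z$ uniformly from $\frac d{d+1}\mathbb B$, and define
$$
x_\beta:=z+\alpha\sum_l\beta_lv_l,\qquad y_\beta:=\prod_l\beta_l,\qquad\beta\in\{\pm1\}^k .
$$
For $\beta\ne\beta'$, considering the last index where they differ gives $\|x_\beta-x_{\beta'}\|\ge2\alpha/(4\sqrt k)=\delta$. Also $k\alpha+\rho\le3k^{3/2}\delta\le1/(d+1)$. So this is a $(\delta,\rho)$-dataset.

*Reduction to one frequency.* Let $\beta$ be uniform and let $\zeta$ be the vector of Lemma 3.3, independent of each other and of the dataset. Define a signed measure $\nu$ by
$$
\int h\,d\nu:=\mathbb E_{\beta,\zeta}\Big[y_\beta\,h\Big(\alpha\sum_l\beta_lv_l+\lambda\zeta\Big)\Big].
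$$
It is supported in $\frac1{d+1}\mathbb B$. Since $\|\lambda\zeta\|\le\rho$ and an infimum is at most an average,
$$
\Gamma(\phi)\le\sup_{|\theta|\le1}\mathbb E_{\beta,\zeta}\,y_\beta\langle\theta,\phi(x_\beta+\lambda\zeta)\rangle=\Big|\int\phi(z+x)\,d\nu(x)\Big| .
$$
Moreover,
$$
|\hat\nu(\xi)|^2=|\mathbb Ee^{\mathrm i\langle\lambda\xi,\zeta\rangle}|^2\prod_l\sin^2(\alpha\langle\xi,v_l\rangle).
$$
Apply Lemma 3.5, and remove the conditioning on $\mathcal G$ at the price of a factor $2^k$:
$$
\mathbb E\,\Gamma(\phi)^2\le e\,2^k\sup_\xi\ |\mathbb Ee^{\mathrm i\langle\lambda\xi,\zeta\rangle}|^2\,\big(\mathbb E\sin^2(\alpha\langle\xi,v\rangle)\big)^k.\tag{5}
$$

*Balancing the factors.* Let
$$
A:=\frac{\lambda D}{2\alpha}=\frac{\rho D}{4L\sqrt k\,\delta}=\frac{21k\Lambda}4,
$$
and note that $A\le D/8\le d/2$. Fix $\xi$ and put $c:=\min\{\lambda a(\xi),A\}$. Since $\sin^2t\le\min\{1,|t|\}$, Lemma 3.2 gives
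$$
\mathbb E\sin^2(\alpha\langle\xi,v\rangle)\le\min\{1,2\alpha a(\xi)/D\}=c/A .
$$
Lemma 3.3 bounds the noise factor by $e^{(1-c)/7}$. The function $c^ke^{-c/7}$ is largest at $c=7k$, so (5) yields
$$
\mathbb E\,\Gamma(\phi)^2\le e^{8/7}\Big(\frac{14k}{eA}\Big)^k=e^{8/7}\Big(\frac8{3e\Lambda}\Big)^k\le4\Lambda^{-k}.\qquad∎
$$

**Remark C.1.** On $\mathcal G$, Hahn–Banach gives norm-one functionals $\xi_l$ that vanish on $v_1,\dots,v_{l-1}$ and satisfy $\langle\xi_l,v_l\rangle\ge1/(4\sqrt k)$. The seminorm $N(x):=\frac1k\sum_l|\langle\xi_l,x\rangle|$ is at most $\|x\|$, and it separates distinct training points by at least $\delta/k$. Theorem 2.1 therefore applies with this data-dependent $N$, $q=1$ and $\gamma=1/2$ whenever $\rho\le\delta/(4k)$.

## D Deferred proofs from Section 4

*Proof of Lemma 4.1.* The case $p=1$ is immediate. For $1<p\le2$, a vector $w$ with i.i.d. symmetric $p$-stable coordinates has $\mathbb E|\langle w,x\rangle|$ finite and proportional to $\|x\|_p$. So $D=1$. The remaining upper bounds follow by comparison with the Euclidean norm.

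For the lower bounds, suppose random vectors $u,v$ of norm one satisfy $D'\,\mathbb E|\langle\xi,v\rangle|\le\mathbb E|\langle\xi,u\rangle|$ for all $\xi$. Integrating against the measure in (2) gives $D'/D\le1$.

For $p>2$, let $v$ be a uniformly random coordinate vector and $u:=d^{-1/p}\beta$, with $\beta$ a uniform sign vector. Then $\mathbb E|\langle\xi,v\rangle|\le|\xi|/\sqrt d$, so Lemma A.1(5) allows $D'=d^{1/2-1/p}/\sqrt2$.

For matrices, passing to a submatrix lets $r$ be a power of two. Take independent sign vectors $\beta,\beta'$ and an orthogonal matrix $H$ with entries $\pm r^{-1/2}$, and set
$$
X:=\beta\beta'^{\top}/r,\qquad Y:=\mathrm{diag}(\beta)\,H\,\mathrm{diag}(\beta').
$$
Two applications of Lemma A.1(5) give
$$
\frac{|\xi|}{2r}\le\mathbb E|\langle\xi,X\rangle|\le\frac{|\xi|}r,\qquad \frac{|\xi|}{2\sqrt r}\le\mathbb E|\langle\xi,Y\rangle|\le\frac{|\xi|}{\sqrt r}.
$$
Use $(u,v)=(Y,X)$ for the spectral norm and $(u,v)=(X,Y/r)$ for the nuclear norm. Both choices allow $D'=\sqrt r/2$. ∎

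*Proof of Theorem 4.2.* Let $v$ be a Euclidean unit vector that is zero on the first $4k$ coordinates and constant on the rest. Set
$$
\alpha:=\delta/\|v\|_p\le\min\{\delta,\ 2\delta d^{1/2-1/p}\},\qquad \tau:=2\sqrt k\,\alpha.
$$
Let $\zeta$ be the sum of $k$ independent vectors uniform on $[-\tau,\tau]^{4k}\times\{0\}^{d-4k}$. Then $\|\zeta\|_p\le\|\zeta\|_1\le8k^{5/2}\alpha\le\rho$.

Let $K\subseteq\mathbb B$ be the Euclidean ball of radius $d^{-1/2}$, and let $z$ be uniform on $\frac d{d+1}K$. Take the points $z+j\alpha v$ with labels $(-1)^j$, for $0\le j\le k$. Since $(k+1)\delta\le d^{-1/2}/(d+1)$, they form a $(\delta,\rho)$-dataset.

With $j\sim\mathrm{Binomial}(k,1/2)$ independent of $\zeta$, define $\int h\,d\nu:=\mathbb E[(-1)^jh(j\alpha v+\zeta)]$. This measure is supported in $\frac1{d+1}K$, and as before $\Gamma(\phi)\le|\int\phi(z+x)\,d\nu(x)|$.

Let $\xi'$ denote the first $4k$ coordinates of $\xi$. One of them has magnitude at least $|\xi'|/(2\sqrt k)$. Thus, when $\xi'\ne0$,
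$$
|\hat\nu(\xi)|=\Big|\sin\frac{\alpha\langle\xi,v\rangle}2\Big|^k\prod_{l\le4k}|\mathrm{sinc}(\tau\xi_l)|^k\le\Big(\frac{|\langle\xi,v\rangle|}{2|\xi'|}\Big)^k .
$$
If a nonzero $\xi$ is rotated uniformly at random, then $\langle\xi,v\rangle^2/|\xi'|^2$ is a ratio of independent chi-square variables with $1$ and $4k$ degrees of freedom. Its $k$th moment is
$$
\prod_{l=1}^k\frac{2l-1}{4k-2l}\le1.
$$
Also $\hat\nu(0)=0$. So a uniformly rotated copy $\nu'$ of $\nu$ has $\sup_\xi\mathbb E|\hat\nu'(\xi)|^2\le4^{-k}$.

The kernel and the law of $z$ are rotation invariant, so replacing $\nu$ by $\nu'$ leaves $\mathbb E|\int\phi(z+x)\,d\nu(x)|^2$ unchanged. Lemma 3.5 bounds this expectation by $e\,4^{-k}$, and some value of $z$ does at least as well as the average. ∎

*Proof of Proposition 4.3.* Both parts use one calculation. Suppose vectors $\theta_j$ of norm at most $M$ satisfy $\langle\theta_j,\phi(x)\rangle\ge0$ everywhere. Suppose this inner product is at least $(2n)^{-1/2}$ on $\mathbb B_j$, and at most $(2n)^{-3/2}$ on balls of the opposite label. Then $\sum_jy_j\theta_j$ shows that $\Gamma\ge(2n)^{-3/2}/M$.

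1. Let $k:=\lceil\log_2d\rceil$, split $x=(x',x'')$ with $x'\in\mathbb R^k$, and use the norm $\max\{\|x'\|_\infty,\|x''\|_1\}$. Rescaling it affects neither claim. It contains $\ell_\infty^k$, so $D\ge\sqrt{k/2}$. With $\rho=\delta/4$, let $\psi$ be a feature map for the positive definite kernel $(2n)^{-\|x''-\bar x''\|_1/(2\rho)}$. Writing $Q:=[-\rho,\rho]^k$ and viewing indicators in $L_2(\mathbb R^k)$, put
$$
\phi(x):=\frac{\mathbf 1_{x'+Q}}{(2\rho)^{k/2}}\otimes\psi(x''),\qquad\theta_j:=\frac{\mathbf 1_{x_j'+2Q}}{(2\rho)^{k/2}}\otimes\psi(x_j'').
$$
The inner product of the first factors lies in $[0,1]$. It equals $1$ when $\|x'-x_j'\|_\infty\le\rho$ and $0$ when $\|x'-x_j'\|_\infty\ge3\rho$. Balls of the opposite label are at distance at least $3\rho$ from $x_j$, so the calculation applies with $M=2^{k/2}\le\sqrt{2d}$.

2. Let $\Psi(x)_l:=\mathrm{sgn}(x_l)|x_l|^{p/2}$ be the Mazur map. On the unit ball of $\ell_p$,
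$$
2^{1-p/2}\|x-\bar x\|_p^{p/2}\le|\Psi(x)-\Psi(\bar x)|\le\tfrac p2\|x-\bar x\|_p .
$$
The left inequality holds coordinate by coordinate. The right one follows by differentiating along the segment and applying Hölder's inequality. With $\rho':=(\delta/2)^{p/2}/2$, each $\Psi(\mathbb B_j)$ lies within Euclidean distance $\rho'$ of $\Psi(x_j)$, while oppositely labeled centers are mapped at least $4\rho'$ apart. Let $\phi$ be a feature map for the kernel $(2n)^{-|\Psi(x)-\Psi(\bar x)|/(2\rho')}$. The calculation applies with $\theta_j:=\phi(x_j)$ and $M=1$. ∎
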